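# On Clustered Radial Basis Function Nets and Quantization: The Minimax Risk of Hölder Regression for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The minimax squared error for estimating a bounded Hölder function of any order $q>0$ from $N$ observations with unit noise is determined for every input distribution on $R^d$, up to factors that depend only on $q$ and, polynomially, on $d$. It equals the optimal cost of clustering the distribution when distances are raised to the power $2q$ and truncated at one, and each center costs $1/N$. No density, moment or doubling condition is needed. A normalized Gaussian radial basis function (RBF) net attains this risk without knowing the distribution. Its centers come from any constant-factor clustering of half of the sample, with a fixed group of units per cluster when $q>1$. Its weights are fitted by least squares on the other half, and its output is clipped. For Lipschitz functions, randomly sampled centers and Gaussian kernel regression, each with its best spherical receptive field, attain the square root of the minimax rate (the latter up to a logarithm). For neither can the power $1/2$ be improved over all distributions and dimensions.*

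**Keywords**—Radial basis function networks, $k$-means clustering, Vector quantization, Minimax risk, Least squares estimator, Kernel regression estimator, Intrinsic dimension.

## 1. INTRODUCTION

Since Moody and Darken (1989), a standard way to train a radial basis function (RBF) net has been to cluster the inputs, place units at the cluster centers, and fit the output weights by least squares. Xu, Krzyżak, and Yuille (1994) called this a net of *type-II*. They distinguished it from a net of *type-I*, whose centers are sampled at random, and one of *type-0*, all of whose parameters are fitted to the labels. They observed that the kernel regression estimator (KRE) is itself a normalized RBF net, and deduced rates of order $N^{-2q/(2q+d)}$ for the best net. They left open whether least squares nets of type-I and type-II are consistent, and whether they can converge faster.

The rate $N^{-2q/(2q+d)}$ cannot be improved for uniformly distributed inputs (Stone, 1982). But the purpose of clustering is to exploit inputs that are far from uniform. To judge it, one needs to know the smallest possible risk *for the input distribution at hand*. This paper determines that risk for bounded Hölder functions with unit noise, and shows that clustering attains it.

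First, for every distribution $\mu$ on $R^d$, every smoothness $q>0$ and every $N$, the minimax risk is of the order

$$\inf_{Z}\Big\{\int \min\{1,\operatorname{dist}(x,Z)^{2q}\}\,d\mu(x)+\frac{|Z|}{N}\Big\},$$

where $Z$ runs over finite sets of centers. The constants do not depend on $\mu$ or $N$, and for fixed $q$ they are polynomial in $d$. Second, a type-II net attains this risk for all $\mu$, and it is consistent for every regression function bounded by one. We use sample splitting, a clipped output and, for $q>1$, several units per cluster. For this version of the net the question above is thus answered, and fitting the centers to the labels can improve the worst-case risk by a constant factor at most. Third, for bounded inputs the dimension that governs the rate is the quantization dimension of order $2q$. Fourth, already for Lipschitz functions, type-I nets and the Gaussian KRE with spherical receptive fields can lose nearly half of the exponent.

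Section 2 defines the nets and the clustering cost. Section 3 describes the results informally and compares them with earlier work. Section 4 states the theorems on risk and rates, and Section 5 treats type-I nets and the KRE. Section 6 concludes. All proofs are in the appendix.

## 2. RBF NETS, CLUSTERING AND THEIR CONNECTIONS

### 2.1. The Regression Problem

We observe independent copies of $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $R^d$ and

$$Y=f(X)+\xi,\qquad |f|\le 1,\qquad E\{\xi\mid X\}=0,\qquad E\{\xi^2\mid X\}\le 1. \tag{1}$$

For $q>0$ put $k=\lceil q\rceil-1$. The Hölder class $\mathcal H(q,\lambda)$ consists of the functions $f\in C^k(R^d)$ with $|f|\le1$ and

$$|\partial_v^kf(x)-\partial_v^kf(y)|\le \lambda^{-q}|x-y|^{q-k}$$

for all $x,y$ and all unit vectors $v$. Here $\lambda>0$ is a unit of length. Because $\mu$ is arbitrary, we may rescale the inputs. Except in Theorem 4, we take $\lambda=1$ and write $\mathcal H$.

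### 2.2. The Clustering Cost

Let $\kappa(r)=\min\{1,r^{2q}\}$. For a finite nonempty set $Z\subset R^d$ define

$$V_\mu(Z)=\int\kappa(\operatorname{dist}(x,Z))\,d\mu(x),\qquad Q_N(\mu)=\inf_Z\Big\{V_\mu(Z)+\frac{|Z|}{N}\Big\}. \tag{2}$$

Clearly $1/N\le Q_N\le2$, and $Q_N\le Q_n\le(N/n)Q_N$ for $n\le N$. Covering a large ball finely shows that $Q_N(\mu)\to0$ for every $\mu$.

Let $\mu_N$ be the empirical measure of $N$ inputs. A clustering algorithm is called *$A$-approximate* if its output $Z$ satisfies

$$V_{\mu_N}(Z)+|Z|/N\le A\,Q_N(\mu_N),$$

at least on average over its internal randomness.

If $q=1$ and the inputs have diameter at most one, this is the $k$-means problem with a penalty on the number of clusters, as in Kulis and Jordan (2012). It then suffices to run an $A$-approximate $k$-means algorithm for each number of clusters and keep the best result.

For general $q$ there is a simple greedy method. With $B(x,r)$ the closed ball, define the *local resolution*

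$$\rho(x)=\min\Big\{1,\ \inf\{r>0:\ r^{2q}\mu(B(x,r))\ge 1/N\}\Big\},\qquad I_N(\mu)=\int\rho^{2q}\,d\mu. \tag{3}$$

Let $E_j=\{x\in\operatorname{supp}\mu:\ 2^{-j-1}\le\rho(x)<2^{-j}\}$ for $j\ge0$. Only finitely many of these sets are nonempty. Visit them in order of decreasing $j$. As long as some point of $E_j$ is farther than $4\cdot2^{-j}$ from all current centers, make it a center. If no center is ever chosen, take an arbitrary one.

**LEMMA 1.** *For every $\mu$ and $N$, the greedy set $Z$ has at most $N$ points, and*

$$16^{-q}I_N(\mu)\le Q_N(\mu)\le V_\mu(Z)+|Z|/N\le 2\cdot64^qI_N(\mu).$$

*Applied to $\mu_N$, the method is therefore $A$-approximate with $A$ depending only on $q$.*

The lemma adapts to the cost $\kappa$ the facility location arguments of Mettu and Plaxton (2003) and Bădoiu, Czumaj, Indyk, and Sohler (2005).

### 2.3. RBF Nets

A normalized Gaussian net with centers $t_1,\dots,t_n$ and receptive field size $h$ is

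$$g(x)=\sum_{i=1}^nw_i\pi_i(x),\qquad \pi_i(x)=\frac{e^{-|x-t_i|^2/h^2}}{\sum_{l=1}^ne^{-|x-t_l|^2/h^2}}. \tag{4}$$

We choose the centers and $h$ from $N$ inputs, ignoring their labels. We then choose the weights by ordinary least squares on $N$ further pairs. Any measurable choice of minimizer is allowed, and there is no penalty or constraint. The estimator $\hat f$ is the fitted net clipped to $[-1,1]$. Because $Q_N\le2Q_{2N}$, the split affects only constants in our bounds.

In a *type-II net*, a clustering algorithm produces $Z$, and the centers are

$$z+\tfrac12h^2\alpha,\qquad z\in Z,\quad \alpha\in\mathcal A=\{\alpha\in\{0,1,\dots\}^d:\ \alpha_1+\dots+\alpha_d\le k\}. \tag{5}$$

Thus $n=D|Z|$, where $D=|\mathcal A|\le(d+1)^k$. For $q\le1$ there is one unit per cluster, which is the usual architecture.

In a *type-I net*, the centers are the first $n$ of the $N$ unlabeled inputs. The *KRE* is eqn (4) with $n=N$, $t_i=X_i$ and $w_i=Y_i$.

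## 3. MAIN RESULTS: HEURISTIC DESCRIPTIONS

### 3.1. Mathematical Terms

Write $\|\cdot\|$ for the norm of $L_2(\mu)$. The *risk* of an estimator $\tilde f$ is $E\|\tilde f-f\|^2$. Its *worst-case risk* is the supremum over $f\in\mathcal H$ when $\xi$ is standard normal and independent of $X$. The *minimax risk* $R_N(\mu)$ is the infimum of the worst-case risk over all estimators based on $N$ pairs. These estimators are allowed to know $\mu$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line. They can be chosen uniformly for $q$ in a compact subset of $(0,\infty)$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. The volume of the unit ball is $\omega_d$.

### 3.2. Main Results

3.2.1. *The Minimax Risk.* A bump of radius $r$ in $\mathcal H$ has height about $r^q$. The data can detect it only if $Nr^{2q}\mu(B(x,r))$ is at least of order one. This suggests that the risk is $I_N(\mu)$, which by Lemma 1 is a clustering cost. Theorem 2 proves this for every $\mu$.

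The balance in eqn (3) is familiar from pointwise estimation (Gaïffas, 2005; Kpotufe, 2011). The closest work we know is that of Schmidt-Hieber and Zamolodtchikov (2024), who use the same radius for Lipschitz functions on an interval under a doubling condition. Entropy methods describe minimax risks in great generality (Yang & Barron, 1999), but they leave the entropy of $\mathcal H$ in $L_2(\mu)$ to be computed. Pathak, Wainwright, and Xiao (2024) treat arbitrary designs for ellipsoidal classes. Liu (2026) uses quantization for learning Lipschitz operators from predetermined sites under product measures. We know of no earlier two-sided formula for Hölder classes that covers all distributions and all orders of smoothness.

3.2.2. *Optimality of Clustering.* Theorem 1 bounds the risk of a type-II net by the cost of its clustering, with no logarithmic factor. The lower bound of Theorem 2 applies to all estimators, including those that know $\mu$. Hence, for each $\mu$, neither type-0 training nor unlimited unlabeled data reduces the worst-case risk by more than a factor depending on $q$ and $d$. Earlier rates for prototype rules, such as those of Bettinger, Portier, and Saumard (2025), assume a regular input distribution.

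3.2.3. *The Right Dimension.* Known upper bounds replace $d$ by the box dimension of the support (Nakada & Imaizumi, 2020; Hamm & Steinwart, 2021), or keep $d$ and allow unbounded inputs with a moment of order above $2q$ (Kohler, Krzyżak, & Walk, 2009). Theorem 5 gives the exact exponent for every distribution with bounded support, and weakens the moment condition. The quantities that appear come from quantization theory (Zador, 1982; Graf & Luschgy, 2000). Related exponents govern widths of Sobolev classes with respect to singular measures (Birman & Solomyak, 1967; Kesseböhmer & Niemann, 2022).

3.2.4. *Random Centers and the KRE.* An optimal clustering roughly equalizes the product of the mass of a cell and the $2q$-th power of its radius. Random centers equalize mass alone, and the KRE equalizes radius alone. Theorems 6 and 7 determine how much of the exponent these two simplifications can lose for Lipschitz functions.

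## 4. MINIMAX RISK, CONSISTENCY AND CONVERGENCE RATES

### 4.1. Estimation Error

**THEOREM 1.** (Risk and consistency, type-II nets.) *Assume eqn (1), and let $\hat f$ be the type-II net of Section 2.3.*

*(A) For any clustering algorithm, any $0<h\le1$ and any $f\in\mathcal H$,*

$$E\|\hat f-f\|^2\le CD^4\,E\Big\{V_{\mu_N}(Z)+\frac{|Z|}{N}+Q_N(\mu)+(h^2\log en)^q\Big\}.$$

*(B) If the algorithm is $A$-approximate and $h^2\log en\le N^{-1/q}$, then for all $\mu$, $N$ and $f\in\mathcal H$,*

$$E\|\hat f-f\|^2\le CAD^4\,Q_N(\mu).$$

*(C) With the choices in (B) and $A$ fixed, $E\|\hat f-f\|^2\to0$ for every $\mu$ and every measurable $f$ with $|f|\le1$.*

For $q\le1$ we have $D=1$, so these constants are free of the dimension.

**THEOREM 2.** (Minimax risk.) *(A) For all $q>0$, $d\ge1$, $N\ge1$ and every distribution $\mu$ on $R^d$,*

$$c\,d^{-2q-k}\,Q_N(\mu)\le R_N(\mu)\le C\,d^{4k}\,Q_N(\mu). \tag{6}$$

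*The same holds if normal noise is replaced by labels $Y\in\{-1,1\}$ with conditional mean $f(X)$.*

*(B) For $q=1$, eqn (6) reads $cd^{-2}Q_N\le R_N\le CQ_N$. The order $d^{-2}$ is sharp: for the uniform distribution on $[0,1]^d$ and all large $N$, we have $R_N\le Cd^{-2}Q_N$.*

### 4.2. Approximation Error

Let $V_m=\inf_{|Z|\le m}V_\mu(Z)$. Up to constants in size and error, no hidden layer chosen independently of $f$ improves on a clustered one.

**THEOREM 3.** (Approximation.) *Let $\gamma=cd^{-2q-k}\le1$ be the lower constant in eqn (6).*

*(A) For every $m$ and $\varepsilon>0$ there are centers as in eqn (5), at most $Dm$ in number, and a size $h$, such that $\sup_{f\in\mathcal H}\inf_w\|g-f\|^2\le CD^4V_m+\varepsilon$.*

*(B) Every linear space $\mathcal V\subset L_2(\mu)$ of dimension $n\ge1$ satisfies*

$$\sup_{f\in\mathcal H}\inf_{g\in\mathcal V}\|g-f\|^2\ge\frac\gamma8\,V_{\lceil32n/\gamma\rceil}.$$

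### 4.3. Unknown Smoothness

Let $Q_N^{q,\lambda}$ be eqn (2) with the cost $\min\{1,(r/\lambda)^{2q}\}$.

**THEOREM 4.** (Adaptation.) *Fix $0<q_0<q_1$, and assume $|Y|\le1$ and $N\ge3$. There is a list of $O(\log^2N)$ type-II nets such that the one with the least squared error on a third sample of size $N$ satisfies*

$$E\|\hat f-f\|^2\le Cd^{4k}Q_N^{q,\lambda}(\mu)+C\,\frac{1+\log\log N}{N}$$

*for all $\mu$, $q\in[q_0,q_1]$, $\lambda\in[1/N,N]$ and $f\in\mathcal H(q,\lambda)$. Here $C$ depends only on $q_0$ and $q_1$.*

### 4.4. Examples of Convergence Rates

For $\mu$ with bounded support let $e_m=\inf_{|Z|\le m}\int\operatorname{dist}(x,Z)^{2q}d\mu$. The *upper quantization dimension* of order $2q$ is $\bar s=\inf\{s>0:\ e_m=O(m^{-2q/s})\}$.

**THEOREM 5.** (Rates.) *(A) If $\mu$ has bounded support, then*

$$\limsup_{N\to\infty}\frac{\log R_N(\mu)}{\log N}=-\frac{2q}{2q+\bar s}.$$

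*(B) Let $\mu$ be self-similar, generated by finitely many (at least two) similarities with ratios $s_i\in(0,1)$ and probabilities $p_i>0$. Suppose that they map the support to disjoint sets. Then $R_N(\mu)\asymp N^{\beta-1}$, with constants depending on $\mu$ and $q$, where*

$$\sum_i(p_is_i^{2q})^\beta=1.$$

*(C) Let $p$ be the density of the absolutely continuous part of an arbitrary $\mu$, and let $\beta=d/(2q+d)$. Then*

$$\liminf_{N\to\infty}N^{2q/(2q+d)}I_N(\mu)\ge\omega_d^{\beta-1}\int p^\beta\,dx.$$

*If $\sum_U\mu(U)^\beta<\infty$, where $U$ runs over the unit lattice cubes, then the limit exists, is finite, and equals the right side.*

By (C), the classical rate is unattainable when $\int p^\beta=\infty$. For bounded support, the type-II risk is $o(N^{-2q/(2q+d)})$ uniformly over $\mathcal H$ exactly when $\mu$ is singular. By Hölder's inequality, any moment of order above $2q$ implies the summability condition.

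To illustrate (B), take $q=1$ and the middle-third Cantor measure with probabilities $0.9$ and $0.1$. The minimax rate is about $N^{-0.79}$. The box dimension of the support would suggest $N^{-0.76}$, and the Hausdorff dimension of the measure $N^{-0.87}$.

## 5. RANDOM CENTERS, THE KRE AND THE SIZE OF THE RECEPTIVE FIELD

We now ask whether a good receptive field size can replace clustering. Let $R_N^{\rm I}(\mu)$ be the worst-case risk of the type-I net of Section 2.3, minimized over nonrandom $n\le N$ and $h>0$. Let $R_N^{\rm KRE}(\mu)$ be that of the KRE, minimized over nonrandom $h>0$. Both minimizations may use knowledge of $\mu$.

**THEOREM 6.** (Square root bound.) *If $q\le1$, then for all $\mu$ and $N$,*

$$R_N^{\rm I}(\mu)\le C\sqrt{Q_N(\mu)},\qquad R_N^{\rm KRE}(\mu)\le C(\log eN)^{q/2}\sqrt{Q_N(\mu)}.$$

**THEOREM 7.** (Separation.) *Let $q=1$, let $a\ge2$, and let $b\ge1$ be an integer. There is a compactly supported $\mu$ on $R^{1+b}$ such that, as $N\to\infty$,*

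$$Q_N(\mu)\le CN^{-\frac{a+2}{a+2+b}},\qquad R_N^{\rm I}(\mu)\ge cN^{-\frac{a+2}{2a+2+b}},\qquad R_N^{\rm KRE}(\mu)\ge N^{-\frac{a}{a+b}-o(1)}.$$

*The constants depend on $a$ and $b$.*

With $b=1$ and $a$ large, we obtain a distribution in the plane on which type-II nets have risk $O(N^{-1+\varepsilon})$, while type-I nets have worst-case risk at least of order $N^{-1/2-\varepsilon}$. With $a=2$, type-II nets attain $N^{-4/(4+b)}$, while the exponent of the KRE is at most $2/(2+b)$. Letting $b$ grow, we see that neither square root in Theorem 6 can be replaced by a higher power when $q=1$.

## 6. CONCLUSIONS

For bounded Hölder functions with unit noise, the difficulty of regression under an input distribution is the cost of clustering that distribution, up to factors depending on smoothness and dimension. The two-stage training of RBF nets, with sample splitting, clipping and the centers (5), is therefore minimax for every distribution. Random centers and the KRE with a spherical receptive field are not. We have not treated centers and weights fitted on the same sample, or noise that is small relative to the bound on $f$. We have identified the sharp dependence on $d$ only for $q=1$.

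## APPENDIX: THE PROOFS OF THEOREMS

We repeatedly use $\kappa(r+s)\le4^q(\kappa(r)+\kappa(s))$. The function $\rho$ takes values in $[N^{-1/(2q)},1]$. It is 1-Lipschitz, because $B(x,r)\subset B(y,r+|x-y|)$. By its definition and right continuity,

$$r^{2q}\mu(B(x,r))<\frac1N\ \text{ if } r<\rho(x),\qquad \rho(x)^{2q}\mu(B(x,\rho(x)))\ge\frac1N\ \text{ if }\rho(x)<1. \tag{A.1}$$

*Proof of Lemma 1.* Let $Z$ be arbitrary. Points with $\operatorname{dist}(x,Z)\ge\rho(x)/4$ contribute at most $16^qV_\mu(Z)$ to $I_N$. If instead $|x-z|<\rho(x)/4$ for some $z\in Z$, then $\rho(x)<4\rho(z)/3$ and $x\in B(z,\rho(z)/3)$. By eqn (A.1), such points contribute at most $16^q/N$ for each $z$. This proves the first inequality.

Now let $Z$ be the greedy set. If no center is chosen, then $I_N=1$ and the claim is clear. Otherwise the balls $B_z=B(z,\rho(z))$ are disjoint by construction. Each has mass at least $1/N$, so the method stops after at most $N$ choices. Every point of $E_j$ is within $4\cdot2^{-j}\le8\rho(x)$ of $Z$, and a point with $\rho(x)=1$ costs at most one. Hence $V_\mu(Z)\le64^qI_N$.

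Let $z$ be chosen from $E_j$, and let $y\in B_z\cap\operatorname{supp}\mu$. If $y\in E_i$ with $i>j$, an earlier center would lie within $2\cdot2^{-j}$ of $y$, and so within $3\cdot2^{-j}$ of $z$. This is impossible. Thus $\rho(y)\ge\rho(z)/2$, and eqn (A.1) gives $1/N\le4^q\int_{B_z}\rho^{2q}d\mu$. Summing over $z$ yields $|Z|/N\le4^qI_N$. ■

Theorem 1 needs four more lemmas.

**LEMMA 2.** *In eqn (4) put $r_i=|x-t_i|$ and $r_0=\min_ir_i$. For every $p>0$,*

$$\sum_i\pi_i(x)(r_i-r_0)^p\le C_p(h^2\log en)^{p/2}.$$

*Proof.* Let $u_i=(r_i^2-r_0^2)/h^2$. Then $\pi_i\le e^{-u_i}$, so the indices with $u_i>\log n+s$ have total weight at most $e^{-s}$. Integrate this tail bound and use $(r_i-r_0)^2\le h^2u_i$. ■

**LEMMA 3.** *For every $f\in\mathcal H$, every $Z$ and $0<h\le1$, some net $g$ with centers (5) satisfies*

$$|g(x)-f(x)|^2\le CD^4\big[\kappa(\operatorname{dist}(x,Z))+(h^2\log en)^q\big]\quad\text{for all }x\in R^d.$$

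*Proof.* Fix $z\in Z$, and let $T$ be the Taylor polynomial of degree $k$ of $f(z+\cdot)$. Then $|f(z+u)-T(u)|\le|u|^q$. In particular $|T|\le2$ on every unit segment from the origin. So the directional derivatives of $f$ of order at most $k$ are bounded by $C$. By polarization, so are its mixed derivatives.

At $x=z+u$, the unit $(z,\alpha)$ has activation $e^{-|u|^2/h^2}b_\alpha e^{\alpha\cdot u}$, where $b_\alpha=e^{-h^2|\alpha|^2/4}\in[e^{-k^2/4},1]$. Put

$$S(u)=\sum_{\alpha\in\mathcal A}b_\alpha e^{\alpha\cdot u},\qquad G_z(u)=\frac1{S(u)}\sum_{\alpha\in\mathcal A}w_{z,\alpha}b_\alpha e^{\alpha\cdot u}.$$

We choose the weights so that $G_z$ has Taylor polynomial $T$. In the power series of $ST$, substitute $u_i=\log(1+y_i)$, discard the terms of degree above $k$ in $y$, and then substitute $y_i=e^{u_i}-1$. The result has the form $\sum_{\alpha\in\mathcal A}a_\alpha e^{\alpha\cdot u}$ and agrees with $ST$ to order $k$. Take $w_{z,\alpha}=a_\alpha/b_\alpha$.

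To bound the weights, measure a series by the sum of the absolute values of its coefficients up to degree $k$. This norm is submultiplicative, and it is at most $CD$ for both $S$ and $T$. The first substitution multiplies it by at most $(k+1)^k$. Expanding the powers of $e^{u_i}-1$ multiplies the coefficient sum by at most $2^k$. Hence $|w_{z,\alpha}|\le CD^2$.

The value $G_z(u)$ is the mean of $w_{z,\alpha}$ under the probabilities $b_\alpha e^{\alpha\cdot u}/S(u)$. Differentiating any such mean in a unit direction $v$ gives a covariance with $\alpha\cdot v$, and $|\alpha\cdot v|\le k$. By induction, $|\partial_v^{k+1}G_z|\le CD^2$ everywhere. Using Taylor's formula for $|u|\le1$ and the bound on the weights for $|u|>1$, we get

$$|G_z(x-z)-f(x)|^2\le CD^4\kappa(|x-z|).$$

The whole net is the convex combination $g(x)=\sum_{z,\alpha}\pi_{z,\alpha}(x)G_z(x-z)$. Jensen's inequality bounds its squared error by $CD^4\sum_{z,\alpha}\pi_{z,\alpha}(x)\kappa(|x-z|)$. In the notation of Lemma 2, $r_0\le\operatorname{dist}(x,Z)$ and $|x-z|\le r_0+(r_{z,\alpha}-r_0)+kh$. Lemma 2 with $p=2q$ completes the proof. ■

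The next lemma is a version of the leave-one-out bound for truncated least squares of Mourtada, Vaškevičius, and Zhivotovskiy (2021). We give the proof because eqn (A.2) is needed again.

**LEMMA 4.** *Assume eqn (1). Let $\mathcal V$ be a fixed linear space of functions of dimension at most $n$. Let $\hat g$ be a least squares fit from $\mathcal V$ to $N$ pairs, and let $\hat f$ be $\hat g$ clipped to $[-1,1]$. Then*

$$E\|\hat f-f\|^2\le4\inf_{g\in\mathcal V}\|g-f\|^2+\frac{8n}{N+1}.$$

*Proof.* Add an independent test input with index $i=N+1$. Let $H$ be the orthogonal projection of $R^{N+1}$ onto the vectors of values of $\mathcal V$ at the $N+1$ inputs. Let $\mathbf f$ be the vector of values of $f$. The function $\hat g$ remains a least squares fit when the pair $(X_i,\hat g(X_i))$ is added to the data. Therefore

$$(1-H_{ii})(\hat g(X_i)-f(X_i))=(H\mathbf f-\mathbf f)_i+\sum_{j\ne i}H_{ij}\xi_j,\qquad \sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii}). \tag{A.2}$$

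Condition on the inputs. If $H_{ii}\le1/2$, the mean squared error at $X_i$ is at most $4(H\mathbf f-\mathbf f)_i^2+2H_{ii}$. Otherwise clipping bounds it by $4\le8H_{ii}$. By exchangeability, $EH_{ii}\le n/(N+1)$ and $E(H\mathbf f-\mathbf f)_i^2\le\inf_g\|g-f\|^2$. ■

**LEMMA 5.** *There is a random variable $\Xi$ with $E\,\Xi\le CQ_N(\mu)$ such that $V_\mu(Z)\le CV_{\mu_N}(Z)+\Xi$ for all $Z$ simultaneously.*

*Proof.* Fix $Z^*$ with $V_\mu(Z^*)+|Z^*|/N\le2Q_N$. Let $(U_z)_{z\in Z^*}$ be a Voronoi partition for it, and put $\delta_z=\kappa(\operatorname{dist}(z,Z))\le1$. The triangle inequality gives

$$V_\mu(Z)\le4^q\Big[V_\mu(Z^*)+\sum_z\mu(U_z)\delta_z\Big],\qquad \sum_z\mu_N(U_z)\delta_z\le4^q\big[V_{\mu_N}(Z^*)+V_{\mu_N}(Z)\big].$$

For a cell of positive mass,

$$\mu(U_z)\le2\mu_N(U_z)+\frac{(\mu(U_z)-\mu_N(U_z))^2}{\mu(U_z)},$$

and the last term has expectation at most $1/N$. Combine these inequalities and use $EV_{\mu_N}(Z^*)=V_\mu(Z^*)$. ■

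*Proof of Theorem 1.* (A) Condition on $Z$ and $h$. Lemmas 3 and 4 bound the risk by

$$CD^4\big[V_\mu(Z)+(h^2\log en)^q\big]+8D|Z|/N.$$

Now take expectations and apply Lemma 5.

(B) Interchanging expectation and infimum gives $EQ_N(\mu_N)\le Q_N(\mu)$. Also $(h^2\log en)^q\le1/N\le Q_N(\mu)$.

(C) Smooth compactly supported functions $f_0$ are dense in $L_2(\mu)$, and $f_0/M\in\mathcal H$ for some $M\ge1$. Apply Lemma 3 to $f_0/M$ and Lemma 4 to $f$. As above, the risk is at most $8\|f-f_0\|^2+CAM^2D^4Q_N(\mu)$. The second term tends to zero. ■

*Proof of Theorem 2.* (A) The upper bound is trivial for $N=1$. For $N\ge2$, it follows from Lemma 1 and Theorem 1(B), applied to two samples of size $\lfloor N/2\rfloor$. The lower bound has three steps.

(i) *Separated sets.* Let $F_j=\{x:\ 2^{-j-1}<\rho(x)\le2^{-j}\}$ for $j\ge0$. Keep only the even or only the odd $j$, so that the retained sets carry at least half of the integral $I_N$. For a retained $j$ with $\mu(F_j)>0$, put $r=2^{-j-4}$ and $\delta=r/(4d)$.

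We use the random ball partition of Charikar et al. (1998). Take a ball that contains at least three quarters of the mass of $F_j$. Draw $y_1,y_2,\dots$ independently and uniformly from the concentric ball whose radius is larger by one. For a point $x\in F_j$ in the smaller ball, let $l$ be the first index with $|x-y_l|\le r+\delta$. Assign $x$ to the set $S_l$ if $|x-y_l|\le r-\delta$. This happens with probability

$$\Big(\frac{r-\delta}{r+\delta}\Big)^d\ge\Big(1-\frac1{2d}\Big)^d\ge\frac12.$$

So for some realization, finitely many of the sets $S_l$ have total mass at least $\mu(F_j)/4$. If $x\in S_l$ and $x'\in S_{l'}$ with $l<l'$, then $|x'-y_l|>r+\delta$, and hence $|x-x'|>2\delta$.

List the nonempty sets from all retained levels as $S_1,\dots,S_M$, with parameters $r_i$ and $\delta_i$. Since $\rho$ is 1-Lipschitz, points of retained levels $j<j'$ are more than $2^{-j-2}$ apart. Thus the open $\delta_i$-neighborhoods $U_i$ of the $S_i$ are disjoint. For any $x\in S_i$ we have $U_i\subset B(x,2r_i)$ and $2r_i<\rho(x)\le16r_i$. Therefore

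$$r_i^{2q}\mu(U_i)\le\frac1N,\qquad \sum_ir_i^{2q}\mu(S_i)\ge cI_N. \tag{A.3}$$

(ii) *Smooth bumps.* Let $\chi_i$ be a $(3/\delta_i)$-Lipschitz function with values in $[0,1]$ that equals one within distance $\delta_i/3$ of $S_i$ and vanishes beyond distance $2\delta_i/3$. If $k=0$, put $\psi_i=\chi_i$.

If $k\ge1$, put $\tau=\delta_i/(4k\sqrt d)$, and let $\varphi$ be the product of $d$ copies of the density $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. Its Fisher information matrix is $(\pi/\tau)^2$ times the identity. By the Cauchy–Schwarz inequality, $\int|\partial_v\varphi|\le\pi/\tau$ for unit $v$. Let $\psi_i$ be $\chi_i$ convolved $k$ times with $\varphi$. Then $\partial_v^k\psi_i=\chi_i*(\partial_v\varphi)^{*k}$.

In both cases $0\le\psi_i\le1$, $\psi_i=1$ on $S_i$, and the support of $\psi_i$ lies in $U_i$. Moreover,

$$|\partial_v^k\psi_i(x)-\partial_v^k\psi_i(y)|\le Cd^{k/2}\delta_i^{-k}\min\{1,3|x-y|/\delta_i\}\le Cd^{k/2}\delta_i^{-q}|x-y|^{q-k}.$$

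Put $\theta_i=c\,d^{-k/2}\delta_i^q$ and $f_\sigma=\sum_i\sigma_i\theta_i\psi_i$ for $\sigma\in\{-1,1\}^M$. At most two bumps contribute to an increment between two points. So for $c$ small enough, every $f_\sigma$ is in $\mathcal H$, and eqn (A.3) gives $\|\theta_i\psi_i\|^2\le1/(2N)$.

(iii) *Testing.* We follow Assouad (1983). For $|t|\le1$, the Hellinger affinity between labels with means $t$ and $-t$ is $e^{-t^2/2}$ in the normal case and $\sqrt{1-t^2}$ in the binary case. Both are at least $1-t^2$.

Let $P$ and $P'$ be the laws of the sample for two sign vectors that differ only at $i$. Their affinity is at least $(1-1/(2N))^N\ge1/2$, so $\int\min(dP,dP')\ge1/8$. On $S_i$, every estimator satisfies $(\tilde f-\theta_i)^2+(\tilde f+\theta_i)^2\ge2\theta_i^2$. Averaging over $\sigma$ gives

$$R_N(\mu)\ge\frac18\sum_i\theta_i^2\mu(S_i)\ge c\,d^{-2q-k}I_N.$$

Lemma 1 completes the proof of (A).

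(B) Since $\mu(B(x,r))\le\omega_dr^d$, Lemma 1 gives $Q_N\ge(\omega_dN)^{-2/(d+2)}/16$ for large $N$.

Let $f_\alpha$ be the coefficients of $f$ in the orthonormal cosine basis of the cube. Then $\sum_\alpha\pi^2|\alpha|^2f_\alpha^2=\int|\nabla f|^2d\mu\le1$. Estimate the coefficients with $|\alpha|\le M$ by sample means, each of which has variance at most $2/N$. For $M\ge\sqrt d$ there are at most $\omega_dM^d$ of them. With $M=(N/\omega_d)^{1/(d+2)}$,

$$R_N\le M^{-2}+2\omega_dM^d/N=3(\omega_d/N)^{2/(d+2)}.$$

Hence $R_N/Q_N\le48\,\omega_d^{4/(d+2)}\le Cd^{-2}$, because $\omega_d\le(2\pi e/d)^{d/2}$. ■

*Proof of Theorem 3.* Part (A) follows from Lemma 3 with $Z$ nearly optimal and $h$ small.

For (B), let $\Delta$ be the left side and $m=\lceil32n/\gamma\rceil$. We may assume $V_m>0$. Take $N=\lceil16n/(\gamma V_m)\rceil$, so that $N\le m/V_m$. Then $Q_N\ge\min\{V_m,m/N\}=V_m$. Theorem 2 and Lemma 4 give

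$$\gamma V_m\le R_N\le4\Delta+8n/N\le4\Delta+\gamma V_m/2.\qquad\blacksquare$$

*Proof of Theorem 4.* The derivative bounds at the start of the proof of Lemma 3 give a constant $c_0=c_0(q_0,q_1)\le1$ such that $\mathcal H(q,\lambda)\subset\mathcal H(q',\lambda')$ whenever $q_0\le q'\le q\le q_1$ and $\lambda'\le c_0\lambda$.

Let $q'$ run over the points $q_0+j/\log N$ in $[q_0,q_1]$, and let $\lambda'$ run over the powers of two in $[c_0/(2N),N]$. For each pair, divide the inputs by $\lambda'$ and build the net of Theorem 1(B) with the greedy method.

Some pair has $0\le q-q'\le1/\log N$ and $c_0\lambda/2<\lambda'\le c_0\lambda$. For $0\le s\le1$ we have

$$s^{2q'}\le e^{1/q_0}(s^{2q}+1/N).$$

This is immediate when $s^{2q}\ge1/N$, and follows for smaller $s$ by comparison with $s=N^{-1/(2q)}$. Hence $Q_N^{q',\lambda'}\le CQ_N^{q,\lambda}$, and this candidate has risk at most $Cd^{4k}Q_N^{q,\lambda}$.

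Finally, suppose that the labels and $M$ candidates are bounded by one. Selection on $N$ independent pairs then gives risk at most twice the smallest candidate risk plus $C(1+\log M)/N$ (Györfi et al., 2002, Theorem 7.1). ■

*Proof of Theorem 5.* By Theorem 2 and Lemma 1, it suffices to study $Q_N$ or $I_N$.

(A) Projecting the centers onto the convex hull of the support shows that $V_m\asymp e_m$, with constants depending on its diameter. For $s>\bar s$, the choice $m=\lceil N^{s/(2q+s)}\rceil$ gives $Q_N=O(N^{-2q/(2q+s)})$.

Conversely, suppose that $Q_N<N^{-t}$ for all large $N$, where $0<t<1$. Then at most $N^{1-t}$ centers achieve cost at most $N^{-t}$, so $e_m=O(m^{-t/(1-t)})$. This means $t\le2q/(2q+\bar s)$. Together with $Q_N\ge1/N$, it proves the claim.

(B) For a word $w$, let $p_w$ and $s_w$ be the products of the probabilities and of the ratios along it. Stop each infinite word when $p_ws_w^{2q}$ first falls below $1/N$. The stopped words satisfy $p_ws_w^{2q}\asymp1/N$ and $\sum_w(p_ws_w^{2q})^\beta=1$. So their number is of order $N^\beta$.

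One center in each corresponding piece of the support gives $Q_N=O(N^{\beta-1})$. By disjointness there is $c'\in(0,1]$, depending on $\mu$, such that a ball of radius $c's_w$ about a point of piece $w$ meets no other stopped piece. Hence $\rho\ge c's_w$ on that piece, and $I_N\ge c'^{\,2q}\sum_wp_ws_w^{2q}\asymp N^{\beta-1}$.

(C) By differentiation of measures, $N^{1-\beta}\rho(x)^{2q}$ tends to $(\omega_dp(x))^{\beta-1}$ almost everywhere for the absolutely continuous part of $\mu$. It tends to zero almost everywhere for the singular part. Fatou's lemma gives the inequality.

Let $m(x)=\inf_{0<r\le1}r^{-d}\mu(B(x,r))$. Then $N^{1-\beta}\rho^{2q}\le m^{\beta-1}$. For a unit cube $U$, the Besicovitch covering theorem gives

$$\mu\{x\in U:\ m(x)<t\}\le\min\{\mu(U),C_dt\}.$$

Integration yields $\int_Um^{\beta-1}d\mu\le C_{d,q}\,\mu(U)^\beta$. Under the summability condition, dominated convergence applies. ■

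*Proof of Theorem 6.* Apply Lemma 5 with sample size $n$, taking $Z$ to be that sample. Its empirical cost is zero, so $EV_\mu(Z)\le CQ_n\le C(N/n)Q_N$. For small $h$, Lemmas 3 and 4 bound the type-I risk by $C[(N/n)Q_N+n/N]$. Take $n=\min\{N,\lceil N\sqrt{Q_N}\rceil\}$.

For the KRE, let $h\le1$. Given the inputs, its squared bias at $x$ is at most $4\sum_i\pi_i(x)\kappa(|x-X_i|)$. By Lemma 2 and the preceding bound with $n=N$, the expected integral of this is at most $C[Q_N+(h^2\log eN)^q]$.

Its conditional variance is at most $\max_i\pi_i(x)\le\min\{1,e/K\}$, where $K$ is the number of inputs in $B(x,h)$. The expectation of this is at most $2e/(N\mu(B(x,h)))$. By eqn (A.1), that is at most $2e\rho(x)^{2q}$ when $\rho(x)<h$. So the integrated variance is at most

$$2eI_N+\mu\{\rho\ge h\}\le CQ_Nh^{-2q}.$$

Take $h^{2q}=\sqrt{Q_N/2}\,(\log eN)^{-q/2}$. ■

*Proof of Theorem 7.* Constants here depend on $a$ and $b$, and $N$ is large. Write points as $(t,y)\in R\times R^b$. Let $\Gamma$ be the law of

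$$\Big(1+\sum_{j\ge1}\epsilon_j4^{-j^2},\ 0\Big),$$

where the $\epsilon_j$ are independent fair bits. It has no atoms. Fixing the first $j$ bits divides its support into $2^j$ pieces of diameter at most $4^{-j^2}$. Let $G_i=\{0\}\times(2^{-i}\mathbb Z\cap[0,1))^b$, and put

$$\nu=(2^a-1)\sum_{i\ge1}2^{-ai}\,\mathrm{Unif}(G_i),\qquad \mu=\tfrac12(\Gamma+\nu).$$

The $\nu$-mass outside $G_i$ is at most $2^{-ai}$. Each point of $G_i$ has mass at least $c2^{-(a+b)i}$.

(1) *The clustering cost.* Take as centers $G_i$ and one point from each of the $2^j$ pieces. Then

$$Q_N\le C2^{-(a+2)i}+4^{-2j^2}+(2^{bi}+2^j)/N.$$

Choose $2^{(a+2+b)i}\asymp N$ and $j=\lceil\sqrt{\log N}\rceil$.

(2) *Type-I nets with few centers.* On the hyperplane $t=0$, all units with centers drawn from $\Gamma$ are multiples of one function. So the nets restricted to that hyperplane form a space of dimension at most $m+1$, where $m$ is the number of distinct centers drawn from $\nu$.

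Let $i_0\ge1$ be minimal with $2^{(a+b)i_0}\ge n$. Then $Em\le2^{bi_0}+n2^{-ai_0}\le2\cdot2^{bi_0}$. With probability at least $1/2$, therefore, $m+1\le m_0:=5\cdot2^{bi_0}$.

Let $i=i_0+l$, where $l$ is a large constant, and let $M=|G_i|=2^{bi}$. For each $\sigma\in\{-1,1\}^{G_i}$, the values $2^{-i-1}\sigma$ extend to a function in $\mathcal H$. By Sauer's lemma, a linear space of dimension at most $m_0$ produces at most $(eM/m_0)^{m_0}$ patterns of positive and nonpositive values on $G_i$. A fixed pattern agrees with a uniform random $\sigma$ at more than $3M/4$ points with probability at most $e^{-M/8}$.

For $l$ large, it follows that for at least half of all $\sigma$, every net errs by at least $2^{-i-1}$ at $M/4$ or more points, even after clipping. Averaging over $\sigma$ and the centers, the worst-case risk is at least

$$c2^{-(a+2)i}\ge cn^{-(a+2)/(a+b)}. \tag{A.4}$$

(3) *Type-I nets with many centers.* Let $f=0$ and $8\le n\le N$, and use the notation of Lemma 4. If $H_{ii}<1$, eqn (A.2) shows that $\hat g(X_i)$ is conditionally centered normal with variance $H_{ii}/(1-H_{ii})$. Its clipped square then has mean at least $cH_{ii}$. By exchangeability, the risk is at least

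$$\frac{c}{N+1}\,E\sum_{i=1}^{N+1}H_{ii}\,1_{\{H_{ii}<1\}}.$$

Let $n_\Gamma$ of the centers and $N_\Gamma$ of the $N+1$ inputs come from $\Gamma$. These points are almost surely distinct. Suppose that $N_\Gamma\ge n_\Gamma+2$.

On the line $y=0$, every net is a positive function times a combination of at most $n_\Gamma+1$ real exponentials in $t$. It therefore vanishes on the whole line or has at most $n_\Gamma$ zeros there. Now $H_{ii}=1$ would require a net that is nonzero at $X_i$ and zero at all other inputs. So $H_{ii}<1$ for every input from $\Gamma$.

The combinations of the $\Gamma$-centered units that vanish on $t=0$ give a space of value vectors of dimension at least $n_\Gamma-1$, supported on the inputs from $\Gamma$. Hence the $H_{ii}$ of those inputs sum to at least $n_\Gamma-1$.

The independent events $n/4\le n_\Gamma\le n/2$ and $N_\Gamma\ge N/2+2$ have probabilities bounded away from zero. The risk is thus at least $cn/N$. Together with eqn (A.4), this gives the bound on $R_N^{\rm I}$.

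(4) *The KRE with a small receptive field.* Let $i$ be maximal with $2^{(a+b)i}\le N$, and suppose $h\le2^{-i}/\log N$. For $x\in G_i\setminus G_{i-1}$, the ball $B(x,2^{-i-1})$ contains no point of $G_{i-1}$. It contains at most $(2^{l-i}+1)^b$ points of $G_l$ for $l\ge i$. Thus both this ball and the point $x$ have mass of order $1/N$.

With probability at least $c$, exactly one input falls in the ball, and it equals $x$. Its weight at $x$ is then at least $(1+Ne^{-(\log N)^2/4})^{-1}\ge1/2$. The conditional variance at $x$ is therefore at least $1/4$. Summing over these $x$, the risk is at least $c2^{-ai}\ge cN^{-a/(a+b)}$.

(5) *The KRE with a large receptive field.* Suppose $h>2^{-i}/\log N$. Let $j$ be minimal with $\eta:=4^{-j^2}\le\min\{h,1\}/\log N$. Uniformly in $h$, we have $j=O(\sqrt{\log N})$ and $\eta\ge2^{-i}N^{-o(1)}$.

Points of the support of $\Gamma$ with different $\epsilon_j$ are at least $\eta/2$ apart. So $\eta\epsilon_j/2$ extends to some $f\in\mathcal H$ with values in $[0,\eta/2]$. With probability tending to one, each of the $2^j$ pieces contains an input. Fix such inputs, and let $\bar g=\sum_l\pi_lf(X_l)$ be the conditional mean of the KRE.

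Pair each point $x$ having $\epsilon_j=0$ with the point $x'$ obtained by changing that bit. Every $z$ on the segment between them is within $2\eta\le h$ of an input. By Lemma 2 with $p=1$,

$$|\nabla\bar g(z)|=\frac2{h^2}\Big|\sum_l\pi_l(z)\big(f(X_l)-\bar g(z)\big)(X_l-z)\Big|\le\frac{C\eta\sqrt{\log N}}{h}\le\frac14.$$

Thus $|\bar g(x')-\bar g(x)|\le\eta/4$, whereas $f(x')-f(x)=\eta/2$. The bias is at least $\eta/8$ at one point of each pair. The pairing preserves $\Gamma$, so the risk is at least $c\eta^2\ge N^{-2/(a+b)-o(1)}$. Because $a\ge2$, steps (4) and (5) give the bound on $R_N^{\rm KRE}$. ■
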